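\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sg}[1]{\mathsf{#1}}
\newcommand{\proof}{\noindent\textbf{Proof: }}
\newcommand{\qed}{\hfill\rule{0.08in}{0.08in}\medskip}

\begin{document}

\title{PSPACE-Completeness of the Steady State of Bike Sharing Systems with Walking Customers and General Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard performance measure of a bike sharing system is the steady-state probability that a station is problematic, that is, empty or full. If customers leave when they find an empty station, a product form gives this probability in polynomial time for every irreducible routing matrix. This paper shows that a single walk can make it intractable. The stations are identical and have $K\geq3$ docks. A customer who finds no bike walks to one fixed neighboring station and keeps her destination. For suitable fixed arrival, walking and riding rates, with an irreducible routing matrix (round trips allowed) as the input, it is PSPACE-complete to decide whether a given station is almost always empty or almost always full. The same holds for approximating the expected proportion of problematic stations within a small additive constant. The proof has three steps. Firstly, the walking delay turns two neighboring stations into an inverting amplifier of bike flows. Secondly, many such pairs form reliable logic gates. Finally, a circuit that tolerates arbitrary faulty resets makes the stationary law record the result of a polynomial-space computation. The construction also gives metastable systems with identical stations.
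\end{abstract}

\section{Introduction}

A bike sharing station fails its users when it has no bike to rent or no dock to accept a return. Fleet sizes and capacities are commonly assessed by the steady-state probability of such problematic stations. Li, Chen, Fan, Xu and Ma \cite{Li} studied this probability in a model where a customer who finds an empty station makes up to $\omega$ walks, each of random duration, in search of a bike. They identified state space explosion as the main obstacle and doubted that an explicit expression exists once geography is taken into account. They therefore analyzed a fully symmetric system by mean-field methods. They also suggested that more complicated systems could be metastable.

This leaves open whether the obstacle is real. A large state space need not prevent efficient computation, and a walk to the next station looks like a mild perturbation of a solvable model. Three lines of work bear on the question.

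\textbf{The product-form networks:} George and Xia \cite{GX} described vehicle rental by a closed queueing network. Fricker and Tibi \cite{FT} treated finite capacities through the blocking and rerouting rule of Economou and Fakinos \cite{EF}. In these models a customer who finds no bike is lost, and the algorithm of Buzen \cite{Bu} computes the stationary marginals.

\textbf{The mean-field limits:} Fricker and Gast \cite{FG} analyzed the homogeneous system, Fricker, Gast and Mohamed \cite{FGM} a system with clusters, and Mohamed \cite{Mo} a spatial system. For another class of closed networks, Rybko, Shlosman and Vladimirov \cite{RSV} showed that the limit can oscillate. Such examples refute one approximation, but they do not exclude a better one.

\textbf{The complexity results:} Exact blocking probabilities in loss networks are \#P-hard \cite{LMK}, and optimal control of multiclass closed networks is EXP-complete \cite{PT}. With unbounded queues, stationary probabilities of constrained random walks \cite{Ga} and stability of multiclass priority networks \cite{GK} lead to undecidable problems. Closest in spirit to this paper are the space-complexity results for invariant measures of noisy maps \cite{BRS} and for evolutionary dynamics on graphs \cite{ICN}. Our setting offers a reduction little to work with: there is no controller, no priority rule, one kind of bike, and one fixed kind of station.

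This paper makes two contributions. The first is a hardness theorem (Theorem \ref{main}). Fix a capacity $K\geq3$, a number $1\leq C<K$ of bikes per station and a number $\omega\geq1$ of walks. Let the stations be grouped in pairs, with walks only inside a pair. We show that there are fixed rates for which the following problem is PSPACE-complete: given an irreducible routing matrix and a station, decide whether the station is empty with stationary probability at least $0.99$ or full with stationary probability at least $0.99$. We prove the same for the expected proportion of problematic stations, with a smaller constant gap. For $\omega=0$ these quantities can be computed exactly in polynomial time. Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, no efficiently computable formula, fixed point or decomposition is accurate for all routing matrices once customers walk.

The second contribution is the mechanism behind this theorem. With instantaneous walks the system is monotone, so extra bikes never reduce a flow. We show that the walking \emph{time} allows a small inflow of bikes to switch off an arbitrarily larger outflow (Theorem \ref{inv}). As an unconditional consequence, some systems with $N$ identical stations remember their initial state for a time $2^{N^{1/17}}$ (Theorem \ref{meta}).

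These are worst-case results. The rates are constants, but they are specially chosen and widely separated. The routing matrices are artificial and use round trips. Nothing here contradicts the mean-field description of the symmetric system in \cite{Li}.

Several ideas in the proof come from circuit theory. We use von Neumann's multiplexing \cite{vN}, three-valued reasoning about unsettled signals \cite{Ei,FFL}, and a handshake in the manner of Muller and Bartky \cite{MB}. Reading an analog level at several thresholds is a familiar way to contain the marginal states studied by Marino \cite{Ma}.

Section 2 describes the model and gives the upper bounds. Section 3 analyzes one pair of stations, and Section 4 connects many pairs. Section 5 designs the circuit. Section 6 proves the main theorems, and Section 7 lists open questions.

\section{Model Description}

In this section, we first state the assumptions and set up a Markov process. Then we show what can be computed in polynomial space and in polynomial time.

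We keep the six parameters $K,C,\omega,\lambda,\gamma,\mu$ of \cite{Li}, and replace the symmetric choice of stations by a geography.

\textbf{(1) The stations:} There are $N$ stations with $K$ docks each, and $CN$ bikes, where $1\leq C<K$. The stations are grouped in pairs of \emph{twins}.

\textbf{(2) The arrivals:} Customers arrive at each station in a Poisson process of rate $\lambda$. A customer arriving at station $i$ has destination $j$ with probability $P(i,j)$. The routing matrix $P$ is stochastic, rational and irreducible. Round trips, $P(i,i)>0$, are allowed.

\textbf{(3) The walks:} A customer rents a bike as soon as she visits a nonempty station. From an empty station she walks to its twin, in an exponential time of rate $\gamma$, and keeps her destination. She leaves after $\omega$ unsuccessful walks.

\textbf{(4) The rides:} Each ride takes an exponential time of rate $\mu$. A rider who reaches station $j$ docks if there is room. Otherwise she starts a new ride, with a destination drawn from $P(j,\cdot)$.

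All these random variables are independent. Since riding times do not depend on destinations, we may reveal a destination at the end of the ride, as in \cite{FG}. A rider has \emph{type} $i$ if her destination will be drawn from $P(i,\cdot)$. The numbers $X_i$ of docked bikes, the numbers of riders of each type, and the numbers of walkers of each origin and stage form a Markov process. For its stationary law $\pi$ we write
\[
p_k^{(i)}=\pi(X_i=k),\qquad \Pi(P)=\frac1N\sum_{i=1}^N\big(p_0^{(i)}+p_K^{(i)}\big).
\]
Thus $\Pi(P)$ is the steady-state probability of problematic stations. The six parameters are always fixed integers, and $P$ is the input.

\begin{The}\label{upper}
The stationary law exists and is unique. Each $p_k^{(i)}$ can be approximated to any fixed accuracy in polynomial space. If $\omega=0$, it can be computed exactly in polynomial time.
\end{The}

\proof The number of walkers is dominated by an infinite-server queue of mean $N\lambda\omega/\gamma$, and the other coordinates are bounded. Hence a stationary law exists. Let $o$ be the state with no walkers in which all bikes are ridden with type $1$. Every state leads to $o$: let the walkers finish, and then move the bikes one at a time along paths of $P$ to station $1$. This gives uniqueness.

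Fix $\varepsilon>0$. From a state with at most $O(N/\varepsilon)$ walkers, this path has polynomial length. The process is therefore in $o$ one time unit later with probability at least $\varrho=2^{-\mathrm{poly}}$. Run a stationary copy and an independent copy started at $o$. By Markov's inequality, at any given time both have $O(N/\varepsilon)$ walkers with probability at least $1-\varepsilon$. The probability $d_k$ that they have not met by time $k$ thus satisfies $d_{k+1}\leq d_k-\varrho(d_k-\varepsilon)$.

So it suffices to approximate the law at a time $2^{\mathrm{poly}}$. Cap the number of walkers at $2^{\mathrm{poly}}$ and use time steps $2^{-\mathrm{poly}}$. We then need a $2^{\mathrm{poly}}$-th power of a stochastic matrix of order $2^{\mathrm{poly}}$ with efficiently computable entries. Recursive squaring with polynomially many digits, as in \cite{Sa}, gives its entries in polynomial space.

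For $\omega=0$, regard the stations as single-server nodes of capacity $K$ and the rider types as infinite-server nodes. This is a closed network with blocking and rerouting. By \cite{EF} (see \cite[Theorem 3.1]{FT}), the state with $X_i\leq K$ docked bikes and $R_i$ riders of type $i$ has stationary probability proportional to
\[
\prod_i(\vartheta_i/\lambda)^{X_i}(\vartheta_i/\mu)^{R_i}/R_i!,\qquad \vartheta=\vartheta P.
\]
Each marginal is a ratio of coefficients in products of $2N$ polynomials of degree $O(N)$, and convolution computes it \cite{Bu}. \qed

\begin{Rem}
Suppose that walks are instantaneous. Compare two systems, the second having at least as many bikes at each station and at least as many riders of each type. Give them the same customers and couple their common riders. A customer served in the first system is served in the second and has the same type there. If she uses a different station in the second, that station is empty in the first. Returns also preserve the order. So the system is monotone, and the next section depends on the walking delay.
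\end{Rem}

\section{A Twin Pair as an Inverter}

In this section, we show that a weak flow of bikes into a station can stop a strong flow out of it. From now on $K\geq3$, $\omega\geq1$ and
\[
\lambda=B^3,\qquad \gamma=B,\qquad p=B^{-3},
\]
where $B$ is a large integer. \emph{Period $k$} is the time interval $[k,k+1]$.

An \emph{inverter} is a twin pair $(S,A)$ with $P(S,S)=1-p$ and $P(S,A)=0$. A rider of type $S$ \emph{exits} when her ride ends elsewhere than at $S$. Arrivals at $S$ of riders of other types are \emph{inputs}, and their intensity is $x(t)$. The intensity of bike arrivals at $A$ is the \emph{supply} $\sigma(t)$.

The idea is as follows. Station $S$ loses bikes at rate $\lambda p=1$. When it runs empty, about $\sqrt{\lambda/\gamma}=B$ customers set off for $A$ before the first one returns with a bike. They all bring bikes to $S$, which has room for only $K$, so about $B$ bikes exit. An input of rate $h$ makes this event rarer by a factor of order $h^2$, however large $B$ is.

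We construct the inverter from independent Poisson processes on the whole time axis, ignoring points at negative times in the dynamics.
\begin{itemize}
\item Each customer of $S$ or $A$ carries $\omega$ walking times. Her arrival time and the ends of these potential walks are her \emph{visit times}.
\item \emph{Input points} and \emph{supply points} have a time and a positive height, and unit intensity. A point at time $t$ gives an arrival if its height is at most $x(t-)$, respectively $\sigma(t-)$.
\item Each $S$-customer and each input point carries an \emph{itinerary}: a geometric number, of mean $1/p$, of riding times. All these rides but the last lead to $S$. A rider of type $S$ follows her itinerary until she docks or exits. The length of an itinerary is exponential with rate $\mu p$.
\end{itemize}
An $S$-customer whose itinerary is a single ride is a \emph{leaver}, and the others are \emph{returners}. Leavers arrive at rate $1$. The \emph{spell} of an input point starts at its time and has the length of its itinerary. The spell of an $S$-customer starts at her arrival and has the length of her $\omega$ walks plus her itinerary.

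Fix $k\geq3$, and assume that the customers and $S$-riders present in the pair at time $0$ have finished by time $k-3$. Let $O$ be the number of exits in period $k$. Let $Z$ and $I$ be the numbers of $S$-customers and of actual inputs whose spells meet this period. For large $B$ and $\mu$, the variable $Z$ is Poisson with mean at most $2\lambda$. Clearly,
\begin{equation}\label{crude}
\text{$O$ and the number of $S$-riders in period $k$ are at most }Z+I.
\end{equation}

The next theorem improves this bound. Its variables depend only on the Poisson processes of the pair, so they are independent for different inverters.

\begin{The}\label{inv}
There is an integer $c=c(K)$ with the following property. Let $\bar x\geq1$, let $B$ be large in terms of $K,\omega,\bar x$, and then let $\mu$ be large. There are variables $0\leq U_h\leq Z$, for $0\leq h\leq\bar x$, and an event $\mathcal E$, all determined by the marked Poisson processes of the pair, with
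\[
\E U_h\leq\frac{cB}{2(1\vee h)^2},\qquad \Pr(\mathcal E)\geq\frac4c .
\]
Whenever $\sigma\geq\mu$ on $[k-3,k+1]$, they satisfy:

(a) If $x\geq h$ on $[k-1,k+1]$, then $O\leq U_h+I$.

(b) If $x\leq1$ in period $k$, all inputs counted by $I$ have height at most $\bar x$, and $\mathcal E$ occurs, then $O\geq B/2$.
\end{The}

\proof Put $\zeta=B^{-1/2}$ and $\theta=\mu^{-1/2}<\zeta$.

\textbf{Step one:} Calm pairs. Call the pair \emph{calm} if the following hold.

(C1) Every customer with a visit time in $[k-3,k+1]$ has total walking time less than $\zeta$. Every subinterval of $[k-1,k+1]$ of length $\zeta$ contains the arrival of a returner.

(C2) The visit times in $[k-3,k+1]$ are more than $\theta$ apart, and each is preceded within $\theta$ by a supply point of height at most $\mu$. Every $S$-customer whose spell meets $[k-3,k+1]$ has an itinerary shorter than $\theta$.

The probability that (C1) fails decays faster than any power of $B$. For fixed $B$, the probability that (C2) fails tends to $0$ as $\mu\to\infty$. We may thus assume $\Pr(\text{not calm})\leq B^{-7}$, and then $\E[Z;\text{not calm}]\leq1$ by the Cauchy--Schwarz inequality.

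In a calm pair, $A$ is nonempty at every visit time in $[k-2,k+1]$. Hence no $A$-customer comes to $S$ during $[k-1,k+1]$. An $S$-customer either rents at $S$ on arrival, or walks once and rents at $A$. In the second case we say that she \emph{imports} a bike. In both cases she docks or exits before the next visit time. We claim:

\begin{quote}
$(*)$ If a customer finds $S$ empty at a time $t\in[k-\frac14,k+1]$, then a leaver took the last bike at some time $t'\in[t-3\zeta,t)$, and no returner who arrived after $t'$ ends her first walk before $t$.
\end{quote}

Indeed, a returner arrives in $[t-3\zeta,t-2\zeta]$ and reaches $S$ with a bike before $t$. So the last time $t'$ at which $S$ became empty lies in $[t-3\zeta,t)$. The customer who rented at $t'$ is a leaver, since a returner would have docked before $t$. A later returner who ended her walk before $t$ would also have docked before $t$.

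\textbf{Step two:} The upper bound. Let $t+T(t)$ be the first time at which a returner arriving after $t$ ends her first potential walk. Let $b(t)$ count the $S$-customers arriving in $(t,t+T(t)]$. The number of such walks that end by time $t+s$ is Poisson with mean
\[
\lambda(1-p)\int_0^s(1-e^{-\gamma u})\,du\geq\tfrac18\min\{B^4s^2,B^3s\}.
\]
Hence $\E T(t)\leq3B^{-2}$, and optional stopping gives $\E b(t)\leq3B$.

Let $Q_h$ be the $M/M/1/K$ queue, empty at time $k-1$, whose arrivals are the input points of height at most $h$ and whose services are the leavers. Suppose that the pair is calm and $x\geq h$. Between successive arrivals of $S$-customers, a returner causes no net loss at $S$, a leaver removes at most one bike, and each input adds one unless $S$ is full. By induction, $X_S(t-)\geq Q_h(t-)$ at these arrival times. By $(*)$, the number of imports in period $k$ is therefore at most
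\[
G_h=\sum_{\text{leavers at }t\in[k-1/2,\,k+1]}\mathbf 1\{Q_h(t-)\leq1\}\,b(t).
\]
At time $k$ there are at most $K$ bikes at $S$, and at most one $S$-rider who is not counted by $I$. The number of bikes docked at $S$ or ridden with type $S$ grows only through inputs and imports. Thus $O\leq K+1+G_h+I$. Put $U_h=\min\{Z,K+1+G_h\}$ if the pair is calm, and $U_h=Z$ otherwise. With (\ref{crude}), this proves (a).

For $h\geq1$, the queue $Q_h$ dominates the same queue with capacity $3$, whose stationary law gives mass at most $2h^{-2}$ to $\{0,1\}$. That queue couples with its stationary version once three consecutive events are arrivals. This fails to occur within time $1/2$ with probability exponentially small in $h$. So $\Pr(Q_h(t)\leq1)=O(h^{-2})$ for $t\geq k-1/2$. Since $b(t)$ is independent of the points before $t$, we get $\E G_h=O(B(1\vee h)^{-2})$ with an absolute constant. The bound on $\E U_h$ follows for $B\geq(K+2)\bar x^2$.

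\textbf{Step three:} The lower bound. Let $\mathcal E$ be the event that the pair is calm and the following hold.

(E1) Period $k$ contains no input point of height at most $1$. Every input point of height at most $\bar x$ whose spell meets the period has an itinerary shorter than $\theta$.

(E2) The period contains exactly $K$ leavers, at times $t_i\in k+\big[\frac{2i-1}{2K+1},\frac{2i}{2K+1}\big]$.

(E3) For each $i$, at least $B$ returners arrive in $(t_i,t_i+2B^{-2}]$, and none of them ends her first walk in this interval.

Event (E1) has probability $e^{-1}-o(1)$ and is independent of the other two. Event (E2) has probability $e^{-1}(2K+1)^{-K}$. Given the leavers, (E3) has probability at least $(e^{-2}-o(1))^K$, because $\lambda\gamma(2B^{-2})^2/2=2$. So $\Pr(\mathcal E)$ is bounded below in terms of $K$ alone.

Under the hypotheses of (b), no input occurs in the period, and riders from earlier inputs have finished by time $k+\theta$. By $(*)$, just before each $t_i$ the station $S$ is nonempty and has no walkers or riders. Some leaver must take the last bike. Otherwise nothing is imported after $t_1$, and the stock falls by one $K$ times without reaching zero. By (E3), at least $B$ customers then walk, and they all import bikes within the period. At most $K+1$ bikes are docked at $S$ or ridden with type $S$ at time $k+1$. Hence $O\geq B-K-1\geq B/2$. \qed

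\section{The Network of Inverters}

In this section, we first translate a wiring diagram into a routing matrix. Then we show that the system obeys deterministic rules for a very long time.

Given $\varepsilon>0$, choose a perfect square $\Gamma\geq\max\{(12800c^2)^2,3/\varepsilon\}$, and put
\[
H=\Gamma^{12},\qquad \bar x=2^{13}c^2H,\qquad \tau_0=30\bar x.
\]
Next choose $B$ large enough for Theorem \ref{inv}, with $w:=32cH/B\leq1/256$ and $cB/H^2\geq2+4\bar x$. Finally choose $\mu\geq\lambda$ large enough for Theorem \ref{inv} and for Step three below. These constants are now fixed. The size of an instance is a large power of two, $\ell$, and
\[
n_0=\ell^2,\qquad n=\ell^8,\qquad N=\ell^{17}.
\]

\subsection{The routing matrix}

A wiring diagram has $O(\ell)$ pools and banks. Both stations of a pool, of a display pair or of the depot have the same row of $P$. A ride to such a pair goes to its first station.

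\textbf{(1) The pools:} A pool is a twin pair with a \emph{size} $m\in[n_0,n]$, a \emph{time constant} $\tau\in[\tau_0,\ell^3]$ and a \emph{contrast} $h\in[\Gamma,H]$. Its riders return to it with probability $1-1/(\mu\tau)$ and are otherwise \emph{released}. If it has $V(t)$ riders, its \emph{level} is $v(t)=V(t)/(\tau m)$.

\textbf{(2) The banks:} A bank belongs to one pool and consists of $m$ inverters, where $m$ is the size of that pool. It has a contrast in $[\Gamma,H]$ and a \emph{gain} $g$. A rider released by the pool goes with probability $g$ to a uniformly chosen $S$-station of the bank. The gains of a pool sum to at most $1$.

\textbf{(3) The wires:} Each bank feeds at most two pools, and each pool is fed by at most two banks. If bank $j$ feeds pool $i$, we require $m_i\in\{m_j,2m_j\}$ and $h_i\leq h_j^{3/2}$. An exit from the bank then goes to the pool with probability $(32ch_i/B)\,m_i/m_j\leq2w$.

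\textbf{(4) The output:} One pool, with size $n$, time constant $\tau_0$ and contrast $H$, has no banks. A rider released by it goes to one \emph{marked} station with probability $\lambda/(n\sqrt H)$. She goes to each of $\lfloor N/(8K)\rfloor$ \emph{display} pairs with probability $1/N$. Riders of a display pair return to it with probability $1-q$, where $q=16\bar xn/(\lambda N)$.

\textbf{(5) The free riders:} In the rows above, all remaining probability goes to a pair called the \emph{depot}. Stations not yet used are \emph{spare}. The depot, the $A$-stations, the marked station and the spare stations share one row, whose riders are \emph{free}. With probability $1/(\mu CN)$ a free rider \emph{strays} to a uniformly chosen station. Otherwise she goes to a uniformly chosen $A$-station.

Every station leads to the depot, and the depot leads to every station, so $P$ is irreducible. Strays occur at total rate at most $1$. All inverters of a bank have the same input intensity, and
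\begin{equation}\label{xin}
gv(t)\leq x(t)\leq gv(t)+1/N.
\end{equation}

\subsection{The deterministic rules}

A bank of size $m$ and contrast $h$ has \emph{value $1$} in a period if it has at least $Bm/c$ exits. It has \emph{value $0$} if it has at most $2cBm/h^2$ exits. Otherwise it has no value.

For each bank and each period we draw in advance an independent \emph{list} of destinations, which the exits use in order. A wire leaving a bank of size $n_0$ is \emph{cut} in a period if the first $2cBn_0$ entries of the list avoid the pool that it feeds. This has probability at least $2^{-2cBn_0}$.

\begin{The}\label{rules}
There is a constant $\delta>0$ with the following property. Let the system be stationary, let $z\in\{n_0,n\}$, and let $t_0\geq0$ and $T\geq N$ be integers. Outside an event of probability $TN^{O(1)}e^{-\delta z}$, the following hold in every period $k$ within $[t_0+N,t_0+T]$, for all pools and banks of size at least $z$.

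(a) Each level is at most $\bar x$ and moves by at most $3\bar x/\tau\leq0.1$ from $v(k)$ during the period.

(b) Consider a pool fed only by banks of size at least $z$. If one of them has value $1$ and $v(k)\leq3h$, then $v(k+1)\geq v(k)+1/\tau$. If all of them have value $0$ and $v(k)\geq0.2$, then $v(k+1)\leq v(k)-1/(40\tau)$.

(c) A bank has value $0$ if $gv\geq h$ on $[k-1,k+1]$, and value $1$ if $gv\leq1/2$ on $[k,k+1]$.

The same is true conditionally on the lists of the periods before $t_0$ and on a wire being cut in prescribed later periods. For $z=n_0$, a cut wire counts in (b) as having value $0$.
\end{The}

\proof Put $\rho=z/1000$ and $\hat m=\max\{m,z\}$. Suppose that $\mathcal N$ is a counting process with compensator $\Lambda$, or a sequence of partial sums of independent Bernoulli variables with means $\Lambda$. The supermartingales $\exp\{\pm\mathcal N-(e^{\pm1}-1)\Lambda\}$ show that, with probability at least $1-2e^{-\rho}$,
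\begin{equation}\label{chern}
\Lambda/2-\rho\leq\mathcal N\leq2\Lambda+\rho\quad\text{at all times}.
\end{equation}

\textbf{Step one:} The good event. We require the following in each period of $[t_0,t_0+T]$.

(G1) In each bank, $\sum Z\leq4\lambda\hat m$, and $\sum U_h\leq cB\hat m/(1\vee h)^2$ for $h=0$ and for $h$ equal to its contrast. If $m\geq z$, then $\mathcal E$ occurs in at least $2m/c$ of its inverters.

(G2) In each bank and for every $x$, at most $4mx+\rho$ input points of height at most $x$ have spells meeting the period. Those of height at most $CN$ have spells shorter than $z$.

(G3) Bound (\ref{chern}) holds for the releases from each pool, for the departures from the whole display, for the strays, and for the occurrences of each pool in each list.

(G4) Each spare station receives at least $K$ new customers in the next $z$ periods. The customers and $S$-riders present in the inverters at time $0$ have finished by time $z$.

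Each requirement fails with probability at most $N^{O(1)}e^{-\delta z}$. For (G1) this is Cram\'er's bound for independent copies of variables dominated by a Poisson variable, with dummy copies added if $m<z$. The first part of (G2) is (\ref{chern}) with the height as time. The rest follows from (\ref{chern}) and exponential tails.

\textbf{Step two:} One pool. Write $V=V(k)$ and $\hat v=V/(\tau\hat m)$. Let $\hat m u$ be the sum, over the incoming wires, of the number of exits of the bank times the probability of the wire. Let $\mathrm{In}$ and $\mathrm{Out}$ count the bikes that enter and leave the pool in period $k$. By (G3),
\[
\hat mu/2-2\rho\leq\mathrm{In}\leq2\hat mu+4\rho .
\]
The pool has only $2K$ docks, so $V-\mathrm{Out}-2K\leq V(t)\leq V+\mathrm{In}+2K$ during the period. Releases have intensity $V(t)/\tau$, so (G3) gives
\[
V/(3\tau)-2\rho\leq\mathrm{Out}\leq2V/\tau+\mathrm{In}/2+2\rho .
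\]
Consequently,
\begin{gather}
\tfrac14u-2\hat v(k)-0.01\leq\tau\big(\hat v(k+1)-\hat v(k)\big)\leq2u-\tfrac13\hat v(k)+0.01,\label{drift}\\
\tau\,|\hat v(t)-\hat v(k)|\leq2u+2\hat v(k)+0.01,\qquad k\leq t\leq k+1.\label{osc}
\end{gather}

Let $v^*$ be the largest value of $\hat v$ over all pools and over $[k-z,k+1]$. By (\ref{xin}) and (G2), $\sum I\leq\hat m(2+4v^*)$ in each bank. Suppose that from some time on, for a constant $Y$,
\begin{equation}\label{Y}
\text{each bank has at most }\hat m(Y+4v^*)\text{ exits per period}.
\end{equation}
Then $u\leq4w(Y+4v^*)$. If all $\hat v$ stay below $M$ from some time on, then (\ref{drift}) and (\ref{osc}) show that, $O(z+\ell^3\log N)$ periods later, they all stay below
\[
32w(Y+4M)+1\leq32wY+1+M/2 .
\]
Start from $M=CN$ and repeat $O(\log N)$ times. After $o(N)$ periods we have
\begin{equation}\label{level}
\hat v\leq64wY+3 .
\end{equation}

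\textbf{Step three:} The supply. By (\ref{crude}) and (G1), condition (\ref{Y}) holds with $Y=5\lambda$. So $\hat v$ is bounded by a constant independent of $\mu$. The pools and inverters then hold $O(\ell^4n)=o(N)$ bikes, apart from free riders. We may assume that docked bikes are rented in order of arrival. By (G4), the bikes at spare stations then strayed there during the last $z+1$ periods, so there are $O(z^2)=o(N)$ of them.

At most $N/4$ bikes are docked in the display. At most $c'n$ enter it per period, with $c'$ independent of $\mu$, and each of its riders departs at rate $\mu q$. The calculation of Step two applies to the excess of its content over $N/4$, with $\tau=1/(\mu q)$. After $O(\tau\log N)=o(N)$ periods, this excess is at most $4(c'+1)n/(\mu q)$. This is at most $N/8$ for large $\mu$.

From then on at least $N/2$ riders are free. There are $o(N)$ stations $A$, so $\sigma\geq\mu$ at each of them.

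\textbf{Step four:} The rules. Theorem \ref{inv}(a) with $h=0$ now gives (\ref{Y}) with $Y=2cB$. By (\ref{level}), $\hat v\leq\bar x-1$, and hence $u\leq\bar x/8$. With (\ref{osc}), this proves (a). All the waiting times so far total $o(N)$.

Part (c) follows from Theorem \ref{inv}, (\ref{xin}), (G1), (G2) and $2+4\bar x\leq cB/H^2$. For (b), one incoming value $1$ gives $u\geq32h$. If all incoming values are $0$, the condition $h_i\leq h_j^{3/2}$ gives $u\leq128c^2\Gamma^{-1/2}\leq0.01$. Now use (\ref{drift}).

The lists are independent of all other randomness. Conditioning on a cut only reduces the occurrences of one pool in one list, so only the lower bound in (G3) for that list and pool is lost. That bound was used only in (b). For $z=n_0$ the bank has at most $2cBn_0$ exits, so none of them follows the cut wire, and the wire may be omitted from $u$. \qed

\section{A Circuit That Tolerates Faulty Resets}

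In this section, we design the wiring diagram. The stationary law forgets the initial state, so the computation has to be started by a random fluctuation. Incomplete fluctuations may be far more frequent than complete ones. The circuit must therefore be initialized by one complete reset signal, and afterwards keep the correct answer under \emph{every} behavior of that signal.

We reduce from the following problem. The input is a Boolean circuit $f:\{0,1\}^\nu\to\{0,1\}^\nu$. It is promised that exactly one of the first two coordinates ever equals $1$ on the orbit $0,f(0),f^2(0),\ldots$. The instance is \emph{positive} if this is coordinate $1$, and \emph{negative} otherwise. The problem is PSPACE-hard: let $f$ be the transition map of a halting polynomial-space machine, with its initial configuration encoded as $0$ and with flags for acceptance and rejection. Take $\ell$ to be the least power of two that exceeds $\nu$, the size of $f$ and a large constant.

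The arguments in this section are deterministic. We assume the conclusions of Theorem \ref{rules} with $z=n$, and all components have size $n$.

\subsection{The components}

\textbf{Gates.} A gate is a pool with time constant $\tau_0$ and one bank of gain $1$. Both have the same contrast, which is $\Gamma$ unless stated otherwise. Put $D=40\bar x\tau_0+2$. By Theorem \ref{rules}, a gate has value $0$ in period $k$ if some input had value $1$ in each of the preceding $D$ periods. It has value $1$ if all inputs had value $0$ in those periods.

It is thus a NOR gate, from which we build NOT, AND, OR and fan-out. Every formula below settles in $O(\ell)$ periods. An AND with one input $0$, or an OR with one input $1$, settles even if its other input has no value.

\textbf{Boosters.} A booster is a chain of six gates with contrasts $\Gamma^{3/2},\Gamma^2,\Gamma^3,\Gamma^4,\Gamma^6,\Gamma^8$. It copies a signal and may feed a pool of contrast $H$.

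\textbf{Latches.} A latch consists of two gates, $L=\mathrm{NOR}(\text{clear},L')$ and $L'=\mathrm{NOR}(\text{set},L)$. If set is $1$ and clear is $0$ for $3D$ periods, then $L=1$. By induction on the period, $L$ remains $1$ as long as clear is $0$, whatever set does. The symmetric statement holds for $L=0$.

\textbf{Dials.} A dial is a pool of contrast $H$ with $\tau\in\{\ell^2,\ell^3\}$, fed through a booster by a signal called its \emph{drive}. Its \emph{position} $s$ is $\log v/(2\log\Gamma)$, truncated to $[0,6]$ and observed at integer times. The position changes by $O(1/\tau)$ per period. While the drive has settled at $1$, the position does not decrease and reaches $6$ in $O(\tau)$ periods. While the drive has settled at $0$, it does not increase and reaches $0$ in $O(\tau)$ periods.

The dial has five banks of contrast $\Gamma$, with gains $\Gamma^{1/2-2j}$ for $1\leq j\leq5$. Bank $j$ has value $1$ while $s\leq j-0.3$ and value $0$ while $s\geq j+0.3$. We denote it by $[s<j]$, and its negation by $[s>j]$. Since the dial is slow,
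\begin{equation}\label{margin}
\begin{array}{c}
\text{if }|s(k)-j|\geq0.4,\text{ then both signals have their correct values}\\
\text{in all periods within }\tau/\sqrt\ell\text{ of }k.
\end{array}
\end{equation}
This margin exceeds all settling times of formulas and latches. We may therefore evaluate formulas from the current positions, provided that we rely only on thresholds at distance at least $0.4$.

\subsection{The circuit}

We use a control dial $s$ with $\tau=\ell^3$, and two clock dials $\alpha,\beta$ with $\tau=\ell^2$. Put
\[
\sg{run}=[s<1],\quad \sg{reset}=[s>4],\quad \varphi=[\alpha>2]\wedge[\beta>2],\quad \psi=[\alpha<2]\wedge[\beta<2].
\]
The clock dials have the drives
\begin{align*}
\alpha:&\quad\neg\sg{reset}\wedge\big((\sg{run}\wedge[\beta<1])\vee([\beta<3]\wedge[\alpha>2])\big),\\
\beta:&\quad\neg\sg{reset}\wedge\big([\alpha>3]\vee([\alpha>1]\wedge[\beta>2])\big).
\end{align*}
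The latches are as follows, for $1\leq i\leq\nu$.
\[
\begin{array}{l|l|l}
\text{latch}&\text{set}&\text{clear}\\\hline
\sg{next}_i&\neg\sg{reset}\wedge\varphi\wedge f_i(\sg{cur})&\sg{reset}\vee(\varphi\wedge\neg f_i(\sg{cur}))\\
\sg{cur}_i&\neg\sg{reset}\wedge\psi\wedge\sg{next}_i&\sg{reset}\vee(\psi\wedge\neg\sg{next}_i)\\
\sg{armed}&[s>5]&[s<2]\\
\sg{valid}&\sg{armed}\wedge[s<3]&[s>3]\\
\sg{answer}&\sg{valid}\wedge\sg{cur}_1&\sg{valid}\wedge\sg{cur}_2
\end{array}
\]
The latch $\sg{answer}$ feeds the output pool through a booster. The \emph{core} consists of $\alpha$, $\beta$, $\sg{cur}$ and $\sg{next}$. It is \emph{at rest} if all of these have settled at $0$.

\begin{Lem}\label{core}
(a) If $\sg{reset}=1$ for $\ell^{5/2}$ periods, the core comes to rest. It stays at rest while $\sg{run}=0$, whatever $\sg{reset}$ does.

(b) Let the core start at rest, with $\sg{reset}=0$ from then on. If coordinate $i$ vanishes on the orbit, then $\sg{cur}_i$ keeps the value $0$, whatever $\sg{run}$ does.

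(c) If in addition $\sg{run}=1$ for $3^\ell$ consecutive periods, then by their end $\sg{cur}$ has held every point of the orbit for at least $\ell^{3/2}$ consecutive periods.
\end{Lem}

\proof A reset makes both drives $0$ and clears the latches of the core, which takes effect in $O(\ell^2)$ periods. At rest with $\sg{run}=0$, both drives and all set inputs of the core are $0$ regardless of $\sg{reset}$. This proves (a).

For (b), consider the following four phases. The last column follows from (\ref{margin}) and does not depend on $\sg{run}$.
\[
\begin{array}{c|l|l}
\text{phase}&\text{positions}&\text{forced values}\\\hline
\mathrm{I}&\alpha<5/2,\ \beta\leq3/2&\text{drive of }\beta=0,\quad\varphi=0\\
\mathrm{II}&\alpha\geq5/2,\ \beta<5/2&\text{drive of }\alpha=1,\quad\psi=0\\
\mathrm{III}&\alpha>3/2,\ \beta\geq5/2&\text{drive of }\beta=1,\quad\psi=0\\
\mathrm{IV}&\alpha\leq3/2,\ \beta>3/2&\text{drive of }\alpha=0,\quad\varphi=0
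\end{array}
\]
In each phase the forced drive preserves the non-strict inequality. Hence the phases occur in cyclic order, starting with I. Each lasts $\Omega(\ell^2)$ periods, because the other dial must move by at least $1$.

During II and III, $\sg{cur}$ is constant. At the entry to III, $\varphi$ has been $1$ for $\Omega(\ell^{3/2})$ periods, so $\sg{next}=f(\sg{cur})$. Later behavior of $\varphi$ in III is harmless, since the opposing input of each latch $\sg{next}_i$ is $0$. During IV and I, $\sg{next}$ is constant, and in the same way $\sg{cur}=\sg{next}$ from the entry to I onward. So each cycle applies $f$ once. If coordinate $i$ vanishes on the orbit, the set input of $\sg{next}_i$ is always $0$, and hence so is that of $\sg{cur}_i$.

For (c), in each phase the forced dial reaches $0$ or $6$ within $O(\ell^2)$ periods, unless the phase has already ended. With $\sg{run}=1$, the formulas then drive the other dial toward the next phase. So a cycle takes $O(\ell^2)$ periods, and the orbit has at most $2^\ell$ points. \qed

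The next lemma shows that one complete reset protects the answer against all later faulty ones.

\begin{Lem}\label{lock}
Suppose that the drive of $s$ is $1$ for $\ell^4/2$ periods and then, after a gap of at most $\ell$ periods, is $0$ for $4^\ell/2$ periods. From the end of these periods onward, whatever this drive does, the output level is at least $H$ for a positive instance and at most $1$ for a negative one.
\end{Lem}

\proof Let $i\in\{1,2\}$ be the coordinate that vanishes on the orbit.

\textbf{Step one:} No wrong answer is written. The first part of the signal raises $s$ to $6$. From then on, we divide time into three modes that follow each other cyclically. The mode \emph{ready} lasts until $s\leq3/2$. The mode \emph{running} then lasts until $s\geq7/2$. The mode \emph{void} then lasts until $s\geq9/2$, when the ready mode begins again.

At the start of a ready mode, $\sg{reset}$ has been $1$ for $\ell^{5/2}$ periods by (\ref{margin}). Throughout the mode, $\sg{run}=0$. So the core is at rest by Lemma \ref{core}(a). Throughout a running mode, $\sg{reset}=0$, so $\sg{cur}_i=0$ by Lemma \ref{core}(b).

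At the start of a running mode, $\sg{armed}$ has been cleared, and its set input stays $0$ until the next ready mode. At the start of a void mode, $\sg{valid}$ has been cleared. It stays $0$ in that mode because $\sg{armed}=0$.

Thus one of $\sg{cur}_i$ and $\sg{valid}$ is always $0$. By (\ref{margin}), both are $0$ for longer than the settling time at each end of a void mode. Hence the input $\sg{valid}\wedge\sg{cur}_i$ of the answer latch is $0$ at all times.

\textbf{Step two:} The right answer is written. At $s=6$ the latch $\sg{armed}$ is set. During the gap $s$ moves by $o(1)$, and then it decreases monotonically to $0$. When it passes $5/2$, $\sg{armed}$ is still $1$, so $\sg{valid}$ is set. This happens while the core is at rest, and $\sg{valid}$ stays $1$ while the drive is $0$. By Lemma \ref{core}(c), the other input of the answer latch is $1$ for more than $3D$ consecutive periods. The latch takes the correct value and keeps it by Step one. Theorem \ref{rules}(a) and (b) give the output level. \qed

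\section{The Steady State of the Problematic Stations}

In this section, we first supply the reset signal. Then we prove the hardness theorem and derive metastability.

The drive of $s$ is the output of an \emph{amplifier}. This is a chain of gates of sizes $n_0,2n_0,4n_0,\ldots,n$, followed by one more gate of size $n$. The first gate has no input, and the number of gates, $6\log_2\ell+2$, is even. Under the rules for $z=n_0$, the output is normally $0$. It is $1$ while the first wire is cut, up to a delay of $O(\log\ell)$ periods. Because the first bank is small, a long cut is much more likely than a failure of the rules for $z=n$.

\begin{The}\label{main}
Let $K\geq3$, $1\leq C<K$ and $\omega\geq1$. There is $\kappa=\kappa(K,\omega)\in(0,1/2)$ such that, for every $\varepsilon\in(0,\kappa)$, there are positive integer rates $\lambda$ and $\gamma<\mu$ for which both of the following promise problems are PSPACE-complete.

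(1) Given an irreducible routing matrix $P$ and a station $i$, decide whether $p_K^{(i)}\geq1-\varepsilon$ or $p_0^{(i)}\geq1-\varepsilon$.

(2) Given an irreducible routing matrix $P$, decide whether $\Pi(P)\leq1-\kappa$ or $\Pi(P)\geq1-\varepsilon$.
\end{The}

\proof Theorem \ref{upper} gives membership in PSPACE. The matrix $P$ of Sections 4 and 5, with the amplifier, can be computed from $f$ in polynomial time. Let $v$ be the output level.

\textbf{Step one:} The stationary output level. We claim that
\begin{equation}\label{stat}
\begin{array}{ll}
\pi(H\leq v\leq\bar x)\geq1-2^{-\ell}&\text{for a positive instance},\\
\pi(v\leq1)\geq1-2^{-\ell}&\text{for a negative instance}.
\end{array}
\end{equation}
Run the stationary system for $\lceil e^{\ell^7}\rceil$ blocks of $4^\ell$ periods. Call a block \emph{lucky} if the first wire of the amplifier is cut in each of the $\ell^4$ periods that begin $2N$ periods into the block. Blocks are lucky independently, with probability at least $e^{-O(\ell^6)}$. So there is no lucky block only with probability $o(2^{-\ell})$.

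Condition on the index of the first lucky block. By Theorem \ref{rules}, the rules for $z=n_0$ hold in this block after its first $N$ periods, except with probability $4^\ell N^{O(1)}e^{-\delta\ell^2}=o(2^{-\ell})$. The amplifier then produces the signal required in Lemma \ref{lock}.

Without conditioning, the rules for $z=n$ hold from time $N$ to the end of the last block, except with probability $e^{O(\ell^7)-\delta\ell^8}=o(2^{-\ell})$. Outside these three events, Lemma \ref{lock} gives the correct level at the final time. The state at that time has law $\pi$, which proves (\ref{stat}).

Since $v\leq CN$ always, we also have $\E v\leq\bar x+1$ for a positive instance and $\E v\leq2$ for a negative one.

\textbf{Step two:} The marked station. Let $X$ be its stock. Bikes arrive there with an intensity $a$ between $\lambda v/\sqrt H$ and $\lambda v/\sqrt H+1/N$. In stationarity, the docking rate $\E[a;X<K]$ equals the rental rate, which lies between $\lambda\pi(X>0)$ and $2\lambda$.

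For a negative instance, this gives $\pi(X>0)\leq3/\sqrt H\leq\varepsilon$. For a positive instance, it gives $\lambda\sqrt H\,(\pi(X<K)-2^{-\ell})\leq2\lambda$, so $\pi(X<K)\leq\varepsilon$. This proves (1).

\textbf{Step three:} The display. Fix a display pair. Let $R$ be its number of riders, and let $J$ be $R$ plus its number of docked bikes. Bikes enter it with an intensity $a$ between $nv/N$ and $(nv+2)/N$. Flow balance gives $\E a=\mu q\E R$. Every rental starts a ride, so each of its two stations satisfies
\begin{equation}\label{disp}
\lambda\pi(X_i>0)\leq\mu\E R=\E a/q .
\end{equation}

For a negative instance, (\ref{disp}) gives $\pi(X_i>0)\leq1/H$. A spare station is nonempty with probability at most $1/(\lambda N)$, and there are $o(N)$ other stations. Hence $1-\Pi(P)\leq1/H+o(1)\leq\varepsilon$.

For a positive instance, $\E a\leq q\lambda/8$, so (\ref{disp}) gives $\pi(J>0)\leq2/8+\E R\leq3/8$. Put $\eta=H/(32\bar x)$, which depends only on $K$. Balancing the transitions between $J=0$ and $J=1$, and using (\ref{stat}), we obtain
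\[
\mu q\,\pi(J=R=1)=\E[a;J=0]\geq\frac{Hn}{2N}=\eta q\lambda .
\]
The set $\{J=R=1\}$ is left whenever its ride ends, so the flow out of it is at least $\eta\lambda$. It is entered either by a departure from $J=2$, which has rate at most $\E a=o(1)$, or by a rental from $\mathcal S=\{J=1,R=0\}$. So rentals from $\mathcal S$ occur at rate at least $\eta\lambda/2$.

The rental intensity is at most $2\lambda+\gamma W$, where the number $W$ of walkers in the pair is dominated by a Poisson variable of mean $2\lambda\omega/\gamma$. The $L^2$ norm of this intensity is at most $5\lambda\omega$. The Cauchy--Schwarz inequality gives $\pi(\mathcal S)\geq(\eta/(10\omega))^2$. On $\mathcal S$, one station holds exactly one bike and is not problematic. There are at least $N/(9K)$ display pairs, so
\[
1-\Pi(P)\geq\kappa:=\frac1{9K}\Big(\frac{\eta}{10\omega}\Big)^2 .
\]
This proves (2). \qed

\begin{Rem}
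Take $\varepsilon<\kappa/3$. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm approximates $\Pi(P)$ within $\kappa/3$, or $p_0^{(i)}$ within $1/2-2\varepsilon$, for all $P$ at these rates. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, the same holds for randomized methods, including simulation.
\end{Rem}

The last theorem needs no complexity assumption.

\begin{The}\label{meta}
Take the parameters of Theorem \ref{main}. For infinitely many $N$ there are an irreducible routing matrix and two initial states, each with at most $N^2$ walkers, such that the two laws at time $2^{N^{1/17}}$ have total variation distance $1-o(1)$.
\end{The}

\proof Use a single latch whose set and clear inputs come from two amplifiers, and let it feed the output pool through a booster. Condition the stationary system on a cut in the first amplifier during $[2N,t_1]$, where $t_1=2N+\ell$. By Theorem \ref{rules} with $z=n_0$, we have $v\geq H$ at time $t_1+2^\ell$ with probability $1-o(1)$. The conditional mean number of walkers at time $t_1$ is $O(N)$.

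The conditioning involves no list used after $t_1$. By the Markov property, some state with at most $N^2$ walkers therefore leads to $v\geq H$ at time $2^\ell$ with probability $1-o(1)$. Cutting the second amplifier instead gives a state that leads to $v\leq1$. \qed

\section{Concluding Remarks}

This paper shows that the state space explosion discussed in \cite{Li} is a real computational obstacle once walking is combined with general routing. Without walks, the steady-state probability of problematic stations can be computed in polynomial time. With one walk between twin stations, at least three docks and suitable fixed rates, approximating it is PSPACE-complete. Unless $\mathrm P=\mathrm{PSPACE}$, an accuracy guarantee for an efficient method must therefore use assumptions on the routing or on the rates. Several questions remain:
\begin{itemize}
\item deciding the cases $K=1$ and $K=2$, where the factor $h^{-2}$ in Theorem \ref{inv} is not available;
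\item identifying the rates for which hardness holds, and whether round trips are needed;
\item finding an efficient approximation for instantaneous walks, where the system is monotone; and
\item finding classes of routing matrices for which a mean-field approximation with walking customers is provably accurate.
\end{itemize}

\end{document}
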